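# Predicting Manifold Overfitting from the Dynamics of Maximum-Likelihood Training

Claude

*Autonomous unpublished manuscript*

## Abstract

When data lie on a $d$-dimensional manifold in $\mathbb R^D$, densities can attain arbitrarily large likelihood while approaching the wrong distribution. Existing theorems on this *manifold overfitting* construct such densities, but do not say whether training produces them. We prove that it does, even for well-specified models with infinite data, and we compute the outcome. First, consider a variational autoencoder of any depth, from any initialization. Under a mild regularity condition, if gradient flow learns the manifold with bounded weights, it inflates the second moment of every latent coordinate by exactly $(D+1)/(d+1)$ on time average. Second, in a class of models for which gradient flow is correct, slightly perturbed large-batch gradient descent first learns the distribution and then unlearns it. It settles at a minimizer of the on-manifold loss plus $\frac{D-d}{2}$ times the log-sharpness of the reconstruction error. This bias does not shrink with the step size. We find the resulting distribution explicitly for a normalizing flow and for linear autoencoders.

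## 1 Introduction

Let $\mathbb P^*$ be a distribution on a $d$-dimensional submanifold $\mathcal M\subset\mathbb R^D$, with codimension $c=D-d>0$. Loaiza-Ganem et al. (2022) showed that full-dimensional densities can diverge everywhere on $\mathcal M$ while converging to any prescribed smooth distribution on it. They named this manifold overfitting, and used it to motivate learning the manifold and the distribution in separate steps.

Their theorem leaves open whether an optimizer would ever follow one of these sequences. There is reason for doubt. If a model surrounds $\mathcal M$ with noise of scale $\sigma$, its negative log-likelihood is $c\log\sigma$ plus a bounded term. That term is typically minimized by the correct distribution, and its gradient does not fade as $\sigma\to0$.

We show that training fails nonetheless. The term $c\log\sigma$ pushes on $\log\sigma$ with a force $c$ that is never exhausted. This force reaches the learned distribution in two ways.

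1. **While $\sigma$ falls, it drags other parameters behind it.** In a variational autoencoder (VAE) the encoder variance lags by a fixed factor. Theorem 1 turns this into an exact law for gradient flow, which depends only on $D$ and $d$.
2. **When $\sigma$ stops falling, the force acts on whatever stops it.** With step size $\eta$, training becomes unstable at $\sigma^2=\eta\lambda/2$, where $\lambda$ is the sharpness of the reconstruction error. From then on $c\log\sigma$ acts as a penalty $\frac c2\log\lambda$, whose weight does not involve $\eta$. Theorem 2 makes this precise, and shows that the limits of small step size and long training do not commute.

Both effects grow with the codimension, which the manifold hypothesis asserts is large.

## 2 Related Work and Motivation

**Manifold overfitting** Dai & Wipf (2019) predicted that VAE training recovers the manifold but not the distribution on it. They, and Loaiza-Ganem et al. (2022; 2024), support this with results about the objective. The closest work on training is by Koehler et al. (2022). For linear VAEs with the encoder variance optimized out, they prove that bounded gradient flow recovers the support, and they observe the wrong density in simulations. Theorem 1 proves the wrong-density prediction for gradient flow, including for nonlinear networks. Its mechanism disappears when the encoder variance is optimized out. He et al. (2019) link a different encoder lag to posterior collapse.

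**Edge of stability** Gradient descent often operates at its stability threshold (Cohen et al., 2021). That it then follows a sharpness-constrained flow is an idea of Damian et al. (2023) and Cohen et al. (2025). Berthier (2026) derives this flow near a valley of minimizers by the method of multiple scales. Arora et al. (2022) and Lyu et al. (2022) prove sharpness reduction for normalized updates and for scale-invariant losses, where it selects among equally good minimizers. Here it competes with the statistical objective and changes the estimate. We claim no novelty for the constrained flow. We prove the approximation lemma we need, because it must hold uniformly from $\sigma$ of order one down to order $\sqrt\eta$. One step uses the coupling argument of Jin et al. (2017).

**Conservation laws** Rescaling symmetries give balance laws for gradient flow (Du et al., 2018; Kunin et al., 2021), which break at the edge of stability (Elosegui Borras & Arvanitidis, 2026). We apply this idea to rescalings of the latent space.

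## 3 Manifold Overfitting under Gradient Flow

Throughout, $d\ge1$, $\mathbb P^*$ has a continuous positive density on $\mathcal M$, and networks are smooth. The integrands in our losses are assumed smooth in the weights and noise scales, including at scale zero. We also assume that the supremum of each derivative over a compact parameter set has moments of all orders. This holds for bounded data with the usual smooth activations, and in our Gaussian examples.

### 3.1 An Illustrative Example

Take $d=1$ and data $Xe_1$ with $X\sim\mathcal N(0,\varsigma)$. Use the encoder $\mathcal N(vX,\tau^2)$ and the decoder $\mathcal N(wz,\sigma^2I_D)$, with $\tau=e^b$ and $\sigma=e^s$. Once reconstruction is exact and $\tau$ is small, gradient flow gives approximately
$$\dot s=\chi-D,\qquad \dot b=1-\chi,\qquad\text{where }\chi=\tau^2|w|^2/\sigma^2 .$$
The best encoder has $\chi=1$, but $b$ can keep pace with $s$ only if $\chi=(D+1)/2$. The weights respond to this excess noise by enlarging the codes until $\varsigma v^2=\chi$. The model therefore generates variance $|w|^2=2\varsigma/(D+1)$ on the correct line. We now make this heuristic rigorous and general.

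### 3.2 The Latent Inflation Theorem

Consider a VAE with prior $\mathcal N(0,I_d)$, decoder $\mathcal N(G_\theta(z),\sigma^2I_D)$, and encoder
$$z=g_\theta(x)+\tau\odot e^{u_\theta(x)}\odot\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_d).$$
Here $\sigma=e^s$ and $\tau=e^b$, where $b\in\mathbb R^d$ is the output bias of the encoder's log-scale head. All other weights form $\theta$.

We ask only that the layers next to the latent space be linear. That is, $g_\theta(x)=Af(x)$ and $G_\theta(z)=\tilde G(Bz)$, where the blocks $A,B$ of $\theta$ appear nowhere else. The networks $f,\tilde G,u$ are arbitrary, and may supply biases. Up to a constant, the negative ELBO is
$$L=\frac{\Psi(\theta,\tau)}{\sigma^2}+Ds+\sum_{j=1}^d\mathbb E\Big[\tfrac12g_j^2+\tfrac12\tau_j^2e^{2u_j}-b_j-u_j\Big],\qquad \Psi=\tfrac12\mathbb E|X-G_\theta(z)|^2.\tag{1}$$
Let $R(\theta)=\Psi(\theta,0)$ be the reconstruction error.

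**Definition 1 (Tameness):** $R$ is *tame* if, for every bounded set of weights and every $\epsilon>0$, we have $R\le\epsilon|\nabla R|$ at all points of that set where $R$ is small enough.

Analytic $R$ are tame by the inequality of Łojasiewicz (1963): near each zero, $R^\gamma\le C|\nabla R|$ for some $\gamma<1$. This covers analytic networks on bounded data, and polynomial networks.

**Theorem 1 (Latent Inflation):** Let $R$ be tame, and run gradient flow on (1) in $(\theta,b,s)$ from any initialization. Suppose that $\theta(t)$ is bounded and $\sigma(t)\to0$. Put $\kappa=(D+1)/(d+1)$. Then:

1. $R(\theta(t))\to0$, and $s(t)/t$ and every $b_j(t)/t$ tend to $-(\kappa-1)$.
2. For every latent coordinate $j$,
$$\lim_{T\to\infty}\frac1T\int_0^T\mathbb E\big[g_{\theta(t),j}(X)^2\big]\,dt=\kappa .$$
3. If $g_\theta$ and $G_\theta$ are analytic in their inputs, the model distribution has a weak limit point $\mathbb P^\dagger$ with
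$$\mathrm{KL}(\mathbb P^*\,\|\,\mathbb P^\dagger)\ge\tfrac d2(\kappa-1-\log\kappa)>0 .$$

**Proof sketch:** The $d+1$ log-scales share the force $c$, so each falls at speed $c/(d+1)=\kappa-1$. A conservation law equates the speed of $b_j$ with the excess second moment of $g_j$. See App. A.1.

**Assumptions and consequences** A model can converge to a distribution on $\mathcal M$ only if $\sigma\to0$. So, for analytic networks with tame $R$, *no trajectory with bounded weights converges to $\mathbb P^*$*. App. A.2 shows that, for linear VAEs, the hypotheses hold on a nonempty open set of initializations. With $D=3072$ and $d=20$, the CIFAR-10 dimensions used by Loaiza-Ganem et al. (2022), $\kappa$ is about $146$.

## 4 Manifold Overfitting under Gradient Descent

### 4.1 The Unlearning Theorem

The lag can be removed by tying the encoder's scale to $\sigma$, and normalizing flows have no such lag. These models are subject to a second mechanism. We consider losses
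$$L(\theta,s)=\mathbb E_\omega\Big[\frac{|e(\theta,\sigma;\omega)|^2}{2\sigma^2}+\psi(\theta,\sigma;\omega)\Big]+c\log\sigma,\qquad \sigma=e^s,\tag{2}$$
where $\theta$ ranges over an open subset of a Euclidean space, and $\mathbb E|e|^2$ and $\mathbb E\psi$ are even in $\sigma$. Two instances are:

- **Flows** $h_\theta=(h^\parallel,h^\perp)$ with base density $\mathcal N(0,I_d)\otimes\mathcal N(0,\sigma^2I_c)$. Here $e=h^\perp(x)$ and $\psi=\frac12|h^\parallel(x)|^2-\log|\det J_h(x)|$.
- **Tied VAEs**, with encoder $z=g(x)+\sigma e^{U(x)}\varepsilon$ for a symmetric matrix $U(x)$. Here $e=x-G(z)$ and $\psi=\frac12|g|^2-\operatorname{tr}U+\frac{\sigma^2}2\operatorname{tr}e^{2U}$.

Taylor expansion in $\sigma$ gives smooth functions $R\ge0$, $K$ and $K_1$ with
$$L=\frac{R(\theta)}{\sigma^2}+c\log\sigma+K(\theta)+\sigma^2K_1(\theta,\sigma).$$
On $\{R=0\}$ the manifold has been learned, and $K$ is the loss on it. For a tied VAE,
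$$K=\mathbb E\big[\tfrac12\|J_Ge^U\|_F^2-\operatorname{tr}U+\tfrac12|g|^2\big]\ \ge\ \tfrac d2+\tfrac12\mathbb E\big[\log\det J_G^\top J_G+|g|^2\big]$$
on this set, with equality when $e^{-2U}=J_G^\top J_G$. For injective $G$, the right side is, up to a constant, the negative log-likelihood of the model's density on $\mathcal M$.

**Definition 2 (Effective Objective):** Let $\Gamma$ be a relatively open subset of $\{R=0\}$ which is a smooth embedded submanifold of positive codimension, with $\ker\nabla^2R(\theta)=T_\theta\Gamma$ on $\Gamma$. For $\theta\in\Gamma$, let $\lambda(\theta)$ be the largest eigenvalue of $\nabla^2R(\theta)$, and put
$$J=K+\frac{D-d}2\log\lambda .$$
We call $\theta$ *critical* for $J$ if it is a critical point on $\Gamma$ of $K+\frac c2\log\langle\Pi,\nabla^2R\rangle$, for some fixed $\Pi\succeq0$ of trace one with range in the top eigenspace at $\theta$.

For a simple eigenvalue this is the usual notion. In general the comparison function touches $J$ from below, so $J$ has no direction of first-order descent at a critical point.

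We train by
$$(\theta,s)_{k+1}=(\theta,s)_k-\eta\nabla L_k+\eta^m\zeta_k .\tag{3}$$
Here $L_k$ is either (2) or its average over a fresh batch of at least $\eta^{-\beta}$ samples, and the $\zeta_k$ are independent standard Gaussians. The constants $\beta\in(0,1]$ and $m\ge2$ are arbitrary. The perturbation only keeps the iterates from sitting on an unstable trajectory. "With high probability" means that the failure probability is $o(\eta^N)$ for every $N$ as $\eta\to0$. Put $t_\eta=\log(1/\eta)/(2c)$.

**Theorem 2 (Unlearning):** Let $\mathcal K\subset\Gamma$ be compact. Call an initialization *$\delta$-close* if it does not depend on $\eta$, $\operatorname{dist}(\theta_0,\mathcal K)\le\delta$, and $\sigma_0\le\delta$.

1. Suppose $\mathcal K$ contains no critical point of $J$. There are $\rho>\delta>0$ and $C$ such that, from any $\delta$-close initialization, with high probability $\operatorname{dist}(\theta_k,\mathcal K)>\rho$ for some $k\le Ct_\eta/\eta$.
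2. Suppose instead that, on $\Gamma$, $K$ has compact sublevel sets, $\inf\lambda>0$, and the critical points of $K$ and of $J$ are their respective global minimizers. For all $\epsilon,N>0$ there are $\delta,t_0>0$ such that, from any $\delta$-close initialization:

   (a) Gradient flow has $\sigma\to0$ and $\operatorname{dist}(\theta,\arg\min_\Gamma K)\to0$.

   (b) With high probability, $\operatorname{dist}(\theta_k,\arg\min_\Gamma K)\le\epsilon$ whenever $t_0\le k\eta\le(1-\epsilon)t_\eta$.

   (c) With high probability, $\operatorname{dist}(\theta_k,\arg\min_\Gamma J)\le\epsilon$ and $\sigma_k^2=\Theta(\eta)$ whenever $(1+\epsilon)t_\eta\le k\eta\le\eta^{-N}$.

**Proof sketch:** The iterates follow the gradient flow of $K+c\log\sigma$ on $\Gamma$, subject to $\sigma^2\ge\eta\lambda/2$. The constraint becomes active near time $t_\eta$, and on it the objective equals $J$ up to a constant. See Apps. A.3–A.5.

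**Differences from a bad landscape** Part 2 excludes spurious minima, and (a) and (b) show that the optimizer can find the best fit. It then leaves. Part 1 needs no assumption on the landscape. A minimizer of $K$ can be retained only if it also happens to be critical for $\lambda$.

### 4.2 Explicit Limits

Our first example is an exact likelihood model on a curved manifold.

**Corollary 1 (Curvature Replaces the Data):** Let the data be $(X,qX^2)$ with $X\sim\mathcal N(0,\varsigma)$ and $0\ne q\in\mathbb R^c$. Fit the flow $h(x_1,x_\perp)=(ax_1,\ x_\perp-w(ax_1)^2)$, with $a>0$ and $w\in\mathbb R^c$. Part 2 of Theorem 2 applies, and gradient flow recovers $\mathbb P^*$. The minimizer of $J$ generates the same parabola with $X\sim\mathcal N(0,y)$, where
$$\frac\varsigma y=1+c\,\frac{4|q|^2y^3-2}{4|q|^2y^3+1}.$$
Thus $y=\varsigma$ only if $2|q|^2\varsigma^3=1$. As $c\to\infty$ with $|q|$ fixed, $y\to(2|q|^2)^{-1/3}$, whatever the value of $\varsigma$.

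**Proof:** We have $R=\frac32\varsigma^2|q-a^2w|^2$, and $q-a^2w$ is a submersion, so $\Gamma=\{w=q/a^2\}$ satisfies Definition 2. With $y=a^{-2}$,
$$K=\frac{\varsigma}{2y}+\frac12\log y,\qquad \lambda=3\varsigma^2(a^4+4a^2|w|^2)=3\varsigma^2(y^{-2}+4|q|^2y).$$
The functions $K$ and $\log\lambda$ are coercive and strictly convex in $\log y$. Differentiating $J$ gives the equation. Its solution lies between their minimizers, $\varsigma$ and $(2|q|^2)^{-1/3}$, which gives the limit. ∎

Next, let $\mathcal M=\mathbb R^d\times\{0\}$ carry $\mathcal N(0,\Sigma)$, with $\Sigma=\operatorname{diag}(\varsigma_1\ge\dots\ge\varsigma_d>0)$. The linear tied VAE has $G(z)=Wz$, $g(x)=Vx$, and constant $U$. We omit the columns of $V$ orthogonal to $\mathcal M$, which do not affect the loss.

**Corollary 2 (Spectral Clipping):** Part 2 of Theorem 2 applies to the linear tied VAE, and gradient flow recovers $\mathbb P^*$. All minimizers of $J$ generate the same Gaussian on $\mathcal M$, which equals $\mathbb P^*$ if and only if $\varsigma_1=1$. If $\varsigma_1>1$, its covariance is $\operatorname{diag}(\min(\varsigma_j,\bar y))$, where $\bar y\in(1,\varsigma_1)$ is the unique solution of
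$$\sum_{j=1}^d\Big(\frac{\varsigma_j}{\bar y}-1\Big)_+=(D-d)\,\frac{\bar y^2-1}{\bar y^2+1}.\tag{4}$$

**Proof:** See App. A.6.

As $D\to\infty$ we have $\bar y\to1$, so all principal variances above one are erased. For deep networks we obtain an identity in place of a formula for the limit.

**Corollary 3 (Latent Balance):** Consider a tied VAE with linear layers $A,B$ as in Sec. 3.2, in which $U$ has a free bias. At a critical point of $J$,
$$\mathbb E|g(X)|^2=d+(D-d)(\pi_A-\pi_B),$$
where $\pi_A,\pi_B$ are the traces of the $A$ and $B$ blocks of $\Pi$.

**Proof:** Replace $(A,B,U)$ by $(e^\alpha A,e^{-\alpha}B,U+\alpha I)$. The residual is unchanged, so this curve lies in $\Gamma$ for small $\alpha$. At $\alpha=0$, the derivative of $K$ is $\mathbb E|g|^2-d$. The Hessian of $R$ becomes $e^{-\alpha E}\nabla^2R\,e^{-\alpha E}$, where $E$ is $1$ on the $A$ block, $-1$ on the $B$ block, and $0$ elsewhere. So $\log\langle\Pi,\nabla^2R\rangle$ has derivative $-2(\pi_A-\pi_B)$. ∎

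The codes can therefore match the prior only if the sharpest direction has equal weight in these two layers. Any imbalance is multiplied by the codimension.

## 5 Avoiding Manifold Overfitting

**Two-step procedures** Neither mechanism damages reconstruction. The limit points in Theorem 1 and the minimizers of $J$ all have $R=0$, which is the hypothesis of the two-step correctness theorem of Loaiza-Ganem et al. (2022). A second step that learns the law of the codes therefore repairs both distortions.

**One-step training** In the setting of part 2 of Theorem 2, it suffices to tie the encoder scale to $\sigma$ and to stop within the window in (b). Lowering the step size without stopping only postpones the failure.

## 6 Conclusions, Scope, and Limitations

Manifold overfitting arises from training itself, even when the model contains the truth and the objective favours it. The codimension sets its strength.

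Both theorems concern smooth models that can reconstruct the manifold exactly, with latent dimension $d$ and variances trained on the logarithmic scale. Theorem 1 assumes bounded weights, and Theorem 2 starts near $\Gamma$. For deep networks, Theorem 2 gives a criterion for failure, and we do not prove that every architecture meets it. We do not treat Adam, batches of fixed size, or energy-based models, and we report no experiments.

## A Proofs

### A.1 Latent Inflation Theorem

We have $\dot s=-D+2\Psi/\sigma^2\ge-D$ and $L\ge\Psi/\sigma^2+Ds$. Hence $\int_0^t|\nabla L|^2=L(0)-L(t)$ grows at most linearly, and the flow exists for all time. Also $\Psi\le\sigma^2(L(0)-Ds)\to0$.

**Step 1: a conservation law.** Multiply row $j$ of $A$ by $e^\alpha$, multiply column $j$ of $B$ by $e^{-\alpha}$, and add $\alpha$ to $b_j$. This leaves $\Psi$ unchanged. The generator of the transformation is the gradient of
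$$Q_j=\tfrac12\big(|A_{j\cdot}|^2-|B_{\cdot j}|^2\big)+b_j.$$
Differentiating (1) in $\alpha$ therefore gives
$$\dot Q_j=1-\mathbb Eg_j^2-\tau_j^2\,\mathbb Ee^{2u_j}.\tag{5}$$
Since $\theta$ is bounded, so is $Q_j-b_j$, and $\dot Q_j<0$ whenever $Q_j$ is large. Thus $\tau$ is bounded.

**Step 2: the encoder noise is $O(\sigma)$.** At any limit point of $(\theta,\tau)$ we have $\Psi=0$. By continuity,
$$G\big(g(x)+\tau\odot e^{u(x)}\odot\varepsilon\big)=x\qquad\text{for all }x\in\mathcal M\text{ and all }\varepsilon.$$
Setting $\varepsilon=0$ gives $G\circ g=\mathrm{id}$ on $\mathcal M$, so $J_G(g(x))$ has rank $d$. Differentiating in $\varepsilon$ then gives $\tau=0$. Hence $R\to0$ and $\tau\to0$ along the flow.

Since $\Psi$ is even in each $\tau_j$, there are smooth $M_j,N_j$ with
$$\Psi=R+\sum_j\tau_j^2M_j,\qquad \tau_j\partial_{\tau_j}\Psi=\tau_j^2N_j,\qquad N_j(\theta,0)=2M_j(\theta,0).$$
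At limit points, $N_j=\mathbb E[e^{2u_j}|\partial_jG(g(X))|^2]>0$. So $N_j\ge\mu>0$ for large $t$. Put $y_j=\tau_j^2/\sigma^2$ and $\varrho=R/\sigma^2$. Then
$$\dot b_j=1-y_jN_j-\tau_j^2\,\mathbb Ee^{2u_j},\qquad \dot s=-D+2\varrho+2\sum_jy_jM_j.\tag{6}$$
Using $\dot s\ge-D$, we get $\frac12\frac{d}{dt}\log y_j\le D+1-\mu y_j$. So each $y_j$ is bounded.

**Step 3: $\varrho\to0$.** By Step 2, $\dot\theta=-\nabla R/\sigma^2+O(1)$. With $\chi=|\nabla R|/\sigma^2$, it follows that
$$\dot\varrho\le-\chi^2+C\chi+2D\varrho .$$
Tameness gives $\varrho\le o(1)\chi$. Fix $\epsilon>0$. For large $t$, the inequality $\varrho\ge\epsilon$ forces $\chi$ to be large, and hence $\dot\varrho\le-1$. Thus $\limsup\varrho\le\epsilon$.

**Step 4: the speeds.** Summing (6) gives $\dot s+\sum_j\dot b_j\to-(D-d)$, so
$$s+\sum_jb_j=-(d+1)(\kappa-1)t+o(t).\tag{7}$$
Since $b_j\le s+C$, we obtain $s(t)\ge-(\kappa-1)t-o(t)$.

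By (6), there is $C'$ such that, for large $t$, $\dot b_j>0$ whenever $b_j\le s-C'$. Therefore
$$b_j(t)\ge\min_{t'\le t}s(t')-O(1)\ge-(\kappa-1)t-o(t).$$
These $d+1$ lower bounds and (7) prove part 1. Integrating (5) proves part 2.

**Step 5: the limit point.** By part 2, $\theta(t)$ has a limit point with $\mathbb E|g|^2\ge d\kappa$. Along the corresponding times the model converges weakly to $\mathbb P^\dagger=G_\#\mathcal N(0,I_d)$, while $\mathbb P^*=G_\#g_\#\mathbb P^*$.

The map $g|_{\mathcal M}$ is an immersion, so $g(\mathcal M)$ is open in $\mathbb R^d$. The analytic map $g\circ G$ is the identity there, and hence everywhere. So $G$ is injective, and
$$\mathrm{KL}(\mathbb P^*\|\mathbb P^\dagger)=\mathrm{KL}(g_\#\mathbb P^*\|\mathcal N(0,I_d)).$$
Apply $\mathrm{KL}(\nu\|\nu')\ge\int F\,d\nu-\log\int e^F d\nu'$ with $F(z)=\frac12(1-1/\kappa)|z|^2$. This proves part 3. ∎

### A.2 The Hypotheses of Theorem 1 Can Be Met

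Take the data of Corollary 2, with $G(z)=Wz$, $g(x)=Vx$ and $u=0$ in (1). Put $p=(\theta,b-s\mathbf 1)$, $\ell=(s+\sum_jb_j)/(d+1)$, and $\tilde L=L-c\ell$. Then
$$\tilde L=\varrho+\tilde K(p)+\tfrac12|\tau|^2,\qquad \tilde K=\tfrac12\operatorname{tr}(V\Sigma V^\top)+\tfrac12\sum_j\big(y_j|W_{\cdot j}|^2-\kappa\log y_j\big).$$
By Hadamard's inequality, $\tilde K$ has compact sublevel sets on $\{R=0\}$.

Fix $p_0$ with $R=0$. For $r$ large and then $\delta$ small, the set $\mathcal U=\{|p|\le r,\ R\le\delta\}$ has two properties. First, $\tilde K>\tilde K(p_0)+2$ where $|p|=r$. Second, $R\le C|\nabla R|^2$ on $\mathcal U$, because the residual is a submersion (App. A.6). With $\Lambda=|\nabla\tilde L|$, we have on $\mathcal U$, for $\sigma\le1$,
$$\varrho\le C\sigma^2(\Lambda^2+1),\qquad \dot{\tilde L}\le-\Lambda^2+2(\kappa-1)\varrho,\qquad \dot\ell\le\varrho-(\kappa-1).$$
For small $\sigma$, this gives $\dot{\tilde L}\le C\sigma^2$ and $\dot{\tilde L}+\dot\ell\le-(\kappa-1)/2$.

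Start in the interior of $\mathcal U$, with $\sigma_0$ small and $\tilde L<\tilde K(p_0)+1$. Until exit, $\sigma\le C\sigma_0e^{-(\kappa-1)t/2}$, so $\tilde L\le\tilde L(0)+C\sigma_0^2$. This excludes exit through either part of the boundary. ∎

### A.3 The Constrained Flow

Put $r=s-\frac12\log\eta$, $\phi=(\theta,r)$ and $a=e^{-2r}=\eta/\sigma^2$. Define
$$F=aR,\qquad L_0=K+cr,\qquad Z=\Gamma\times\mathbb R.$$
Up to a constant, $\eta L=F+\eta L_0+\eta\sigma^2K_1$. For $x\in Z$, let $P$ be the tangent projector and let $H(x)=\nabla^2F(x)=a\operatorname{diag}(\nabla^2R,0)$. Define the excess sharpness and the stable set by
$$\mathrm{ex}(x)=(\lambda_{\max}H(x)-2)_+,\qquad S=\{x\in Z:\mathrm{ex}(x)=0\}=\{r\ge\tfrac12\log(\lambda/2)\}.$$

We always work near a compact subset of $\Gamma$, with $r$ bounded below. **No constant depends on an upper bound for $r$.** In this region $a\le C$, every derivative of $F$ is $O(a)$, and $H\succeq\mu a(I-P)$ for some $\mu>0$.

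A *constrained flow* is an absolutely continuous curve $\xi_t\in S$ satisfying, almost everywhere,
$$\dot\xi=-P\nabla L_0-\Phi_t,\qquad \Phi_t=P\nabla\langle\Omega_t,\nabla^2F\rangle(\xi_t),\qquad \Omega_t\succeq0,\quad (2I-H(\xi_t))\Omega_t=0 .$$

**Lemma 1:** Each point of $S$ starts a unique constrained flow. It continues while $\theta$ stays in a compact subset of $\Gamma$, and depends continuously on its starting point. It satisfies $|\dot\xi|+\operatorname{tr}\Omega\le C$ and $\frac d{dt}L_0=-|\dot\xi|^2$. For $x\in Z$ near $\xi_t$,
$$\langle\Phi_t,x-\xi_t\rangle\le C\big(\mathrm{ex}(x)+|x-\xi_t|^2\big).\tag{8}$$
Every rest point lies on the boundary of $S$, over a critical point of $J$.

**Proof:** The function $t'\mapsto\langle\Omega_t,H(\xi_{t'})-2I\rangle$ is nonpositive and vanishes at $t$. Hence $\langle\Phi_t,\dot\xi_t\rangle=0$ almost everywhere. This gives $|\dot\xi|^2+|\Phi|^2=|P\nabla L_0|^2$ and the energy identity. The $r$-component of $\Phi$ is $-4\operatorname{tr}\Omega$, which bounds $\Omega$.

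By Taylor's theorem, the left side of (8) is $\langle\Omega_t,H(x)-2I\rangle+O(|x-\xi_t|^2)$. This proves (8). Uniqueness and continuous dependence follow by Grönwall's inequality.

At a rest point $\operatorname{tr}\Omega=c/4$, so $a\lambda=2$. The $\theta$-component of the equation is then the condition in Definition 2, with $\Pi=4\Omega/c$.

For existence, let $\xi^j$ be the gradient flow on $Z$ of $L_0+\frac j2\operatorname{tr}(H-2I)_+^2$. It solves the differential equation above with $\Omega^j=j(H-2I)_+$. On a time interval independent of $j$, its energy identity bounds both $\int|\dot\xi^j|^2$ and the penalty. Since $\dot r\ge-c+4\operatorname{tr}\Omega^j$, the $\Omega^j$ are bounded in $L^2$.

Along a subsequence, $\xi^j\to\xi$ uniformly, and $\dot\xi^j$ and $\Omega^j$ converge weakly in $L^2$. The limit lies in $S$, solves the equation, and has $\Omega\succeq0$. Finally,
$$\int\langle\Omega,H(\xi)-2I\rangle=\lim_j\int\langle\Omega^j,H(\xi^j)-2I\rangle\ge0,$$
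which forces $(2I-H)\Omega=0$ almost everywhere. The speed bound allows continuation. ∎

### A.4 Approximation Uniformly in the Noise Scale

**Lemma 2:** Fix $T$ and a compact subset of $\Gamma$, and put $\vartheta=\eta^{\beta/8}$. There are $C,\delta_0$ with the following property. Let $\xi$ be a constrained flow on $[0,T]$ lying over that compact set, and suppose $|\phi_0-\xi_0|\le\delta\le\delta_0$ and $\sigma_0\le\delta^2$. Then with high probability, uniformly in $\xi$ and $\phi_0$,
$$\max_{k\eta\le T}|\phi_k-\xi_{k\eta}|\le C(\delta+\vartheta^{1/2}),\qquad \eta\sum_{k\eta\le T}\operatorname{dist}(\phi_k,S)\le C(\sigma_0+\vartheta).$$

**Proof:** Stop the process when $|\phi_k-\xi_{k\eta}|$ first exceeds a small constant $\rho_0$, or at $k=\lfloor T/\eta\rfloor$. Before stopping, $\sigma\le C\sigma_0$. Write $\phi=x+v$, with $x$ the nearest point of $Z$, and put
$$w=a|v|^2+\eta,\qquad \epsilon=\vartheta^2+\delta^2.$$
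Then $\sigma\le C\epsilon$, $\sqrt\eta\le\epsilon$, and $\eta\le\sigma\sqrt{aw}$. Primes denote the next iterate.

**Step 1: the noise.** Let $\Delta_k(\theta,\sigma)$ be the batch mean of $\frac12|e|^2+\sigma^2\psi$ minus its expectation. By Sobolev embedding and the Marcinkiewicz–Zygmund inequality, the $q$th moment of its $C^3$ norm on the working region is $O(\eta^{\beta q/2})$ for each $q\ge2$. So with high probability, for all $k\le T/\eta$,
$$\|\Delta_k\|_{C^3}\le\vartheta^2,\qquad|\zeta_k|\le\eta^{-1/2}.$$

Almost surely, $\Delta_k$ and its gradient vanish on $\Gamma\times\{0\}$. Its Hessian there consequently annihilates $T\Gamma$. Thus $\nabla(a\Delta_k)$ is $O(a\vartheta^2(|v|+\sigma))$, and its tangent part is $O(a\vartheta^2(|v|^2+\sigma^2))$. The update (3) becomes
$$\phi'=\phi-\nabla F-\eta\nabla L_0+E,\qquad |E|\le C\epsilon\sqrt{aw},\qquad |PE|\le C\epsilon w.$$
Its $r$-component gives
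$$r'-r=2aR-\eta c+O(\epsilon w)\ge w/C-C\eta.$$
Since $r$ changes by $O(1)$ up to stopping,
$$\sum_kw_k\le C.\tag{9}$$

**Step 2: one step of the iteration.** Let
$$Q=\nabla^3F(x)[v,v,\cdot],\qquad q=\langle Q,v\rangle,\qquad y=(2I-H)v.$$
Then $\nabla F(\phi)=Hv+\frac12Q+O(a|v|^3)$. The displacement $\phi'-x$ has normal part $O(|v|+\epsilon)$ and tangent part $O(w)$. A small normal displacement does not change the nearest point, and the derivative of the nearest-point map on $Z$ is $P$. Hence
$$\begin{aligned}x'&=x-P\big(\tfrac12Q+\eta\nabla L_0(x)\big)+O(w(|v|+\epsilon)),\\ v'&=y-v-\tfrac12(I-P)Q+O\big(\epsilon\sqrt{aw}+w(|v|+\epsilon)\big).\end{aligned}\tag{10}$$
Put $\mathcal R=a|v|^2|y|+w(|v|^2+\epsilon)$. Squaring the second line, and using $|v|\sqrt{aw}\le w$, gives
$$\tfrac12|v'|^2-\tfrac12|v|^2=\tfrac12|y|^2-\langle y,v\rangle+\tfrac12q+O(\mathcal R).$$
Also $v+v'=y+O(|v|^2+\epsilon\sqrt w)$ and $x'-x=O(w)$. Since $q$ is cubic in $v$, this gives $q+q'=O(\mathcal R)$. Therefore $\frac12|v|^2+\frac14q$ changes by $\frac12|y|^2-\langle y,v\rangle+O(\mathcal R)$.

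**Step 3: an energy inequality.** Let $\xi=\xi_{k\eta}$ and $z=x-\xi$, and define
$$\mathcal E=|z|^2+\tfrac12|v|^2+\tfrac14q\ \asymp\ |\phi-\xi|^2.$$
First hold $\xi$ fixed, and put $\tilde y=(2I-H(\xi))v$. We have
$$\langle PQ,z\rangle=\langle v,(H(x)-H(\xi))v\rangle+O(a|v|^2|z|^2),\qquad |y-\tilde y|\le Ca|z||v|.$$
By Step 2, $\mathcal E$ then changes by
$$-2\eta\langle P\nabla L_0(x),z\rangle+\Big[\tfrac12|\tilde y|^2-\langle\tilde y,v\rangle\Big]+O\big(a|\tilde y||v|(|v|+|z|)+w(\mathcal E+\epsilon)\big).$$
Since $0\preceq H(\xi)\preceq2I$, the bracket equals $-\frac12\langle v,H(\xi)(2I-H(\xi))v\rangle$, which is at most $-\frac14\langle\tilde y,H(\xi)\tilde y\rangle$. The tangent part of $\tilde y$ at $\xi$ is $2P(\xi)v=O(|z||v|)$. So the bracket is at most
$$-a|\tilde y|^2/C+Ca|z|^2|v|^2.$$
By Young's inequality, it absorbs the error term containing $\tilde y$, at a cost $O(w\mathcal E)$.

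Now advance $\xi$. By (8), this adds
$$2\int_{k\eta}^{(k+1)\eta}\langle x'-\xi_t,P\nabla L_0(\xi_t)+\Phi_t\rangle\,dt\le2\eta\langle P\nabla L_0(x),z\rangle+C\eta\big(\mathrm{ex}(x)+|z|^2+w\big).$$
The first-order terms cancel, leaving
$$\mathcal E_{k+1}\le\mathcal E_k+Cw_k(\mathcal E_k+\epsilon)+C\eta\,\mathrm{ex}(x_k).\tag{11}$$

**Step 4: instability is brief.** Put $n=\lceil\vartheta^{-3/2}\rceil$, and suppose $\mathrm{ex}(x_k)\ge\vartheta$. Condition on the past, on batches satisfying the bound in Step 1, and on all perturbations except the component of $\zeta_k$ along a top eigenvector of $H(x_k)$.

Suppose two values of this component, a distance $\gamma$ apart, both keep $\phi_{k+1},\dots,\phi_{k+n+1}$ within $\vartheta^2$ of $x_k$. On that ball, each update has Jacobian $I-H(x_k)+O(\vartheta^2)$. The norm $\Lambda=\|I-H(x_k)\|\ge1+\vartheta$ is attained on the chosen eigenvector. The final distance between the two trajectories is therefore at least
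$$\big(2\Lambda^n-(\Lambda+C\vartheta^2)^n\big)\eta^m\gamma\ \ge\ \tfrac12(1+\vartheta)^n\eta^m\gamma .$$
So $\gamma$ is smaller than any power of $\eta$, and so is the conditional probability of remaining in the ball. By a union bound, with high probability the iterates leave the ball for every such $k$.

For these $k$ we have $a_k\ge1/C$. Suppose the window $k,\dots,k+n+1$ ends before stopping. If $\sum w_j$ over the window were below a small constant times $\vartheta^4$, then $|x_j-x_k|\le C\sum w_i$ and $|v_j|^2\le Cw_j$ would keep the iterates in the ball. Each index belongs to at most $n+2$ windows, so (9) bounds the number of such $k$ by $Cn\vartheta^{-4}$. At most $n+2$ further windows reach the stopping time. Since $\eta\le\vartheta^8$,
$$\eta\sum_k\mathrm{ex}(x_k)\le C\vartheta+C\eta n\vartheta^{-4}\le C\vartheta.\tag{12}$$

**Step 5: conclusion.** By (9), (11), (12) and Grönwall's inequality, $\mathcal E_k\le C(\delta^2+\vartheta)$ up to and including the stopping time. For small $\delta_0$ and $\eta$, the distance $\rho_0$ is therefore never reached. This proves the first bound. The second follows from (9) and (12), because $\operatorname{dist}(\phi,S)\le|v|+C\,\mathrm{ex}(x)$ and $\eta|v|\le\sigma w$. ∎

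### A.5 Unlearning Theorem

**Restarting.** Apply Lemma 2 with horizon $2T$. For $\delta$ small and then $\eta$ small, its second bound gives an iterate with $k\eta\in[T,2T]$ that is within $\delta$ of some point of $S$. At the first such iterate, restart the comparison from that point, which is within $C\delta$ of the previous flow.

By the Markov property and a union bound, polynomially many restarts all succeed with high probability. We use $\delta^3$-close initializations. In both arguments below $\sigma\le C\sigma_0$ at restarts, so the requirement $\sigma\le\delta^2$ persists. Initially $r_0=\log\sigma_0+ct_\eta$, so $\phi_0$ is within $\delta$ of $S$ for small $\eta$.

We also use the following consequence of Lemma 1. On a compact subset of $S$ without rest points, the decrease of $L_0$ over a fixed time is continuous and positive, and hence bounded below.

**Part 1.** The critical points of $J$ form a closed subset of $\Gamma$. Choose $\rho$ so that the closed $3\rho$-neighbourhood of $\mathcal K$ in $\Gamma$ is compact and contains none. Choose $T$ so that flows starting over the $2\rho$-neighbourhood remain over the larger one for time $2T$.

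These flows lower $L_0$ by at least some $\gamma>0$ in time $T$. For $r$ in a bounded range this is the compactness statement. For large $r$ we have $\Omega=0$ and $|\dot\xi|\ge c$.

While $\theta_k$ stays within $\rho$ of $\mathcal K$, each restart thus lowers $L_0$ by at least $\gamma-C\delta\ge\gamma/2$. But $L_0$ starts at $O(t_\eta)$ and is bounded below there. So there are only $O(t_\eta)$ such restarts.

**Part 2(b).** Sublevel sets of $L_0$ in $S$ are compact. Its set of minimizers is
$$\mathcal A=\{(\theta,\tfrac12\log(\lambda(\theta)/2)):\theta\in\arg\min J\},$$
which contains every rest point. Choose $\gamma>0$ so that $\{K\le\min K+2\gamma\}\subset\Gamma$ lies within $\epsilon/2$ of $\arg\min K$, and $\{L_0\le\min_SL_0+2\gamma\}\subset S$ lies within $\epsilon/2$ of $\mathcal A$.

Choose $\bar K\ge\min K+2\gamma$ with $\mathcal K\subset\{K\le\bar K\}$. Gradient flow of $K$ on $\Gamma$ carries this sublevel set into $\{K\le\min K+\gamma\}$ within some time $T_1$. There is $\bar r$ such that a constrained flow starting with $K\le\bar K$ and $r\ge\bar r$ stays off the boundary of $S$ for time $2T_1$. During that time, $\theta$ follows the gradient flow of $K$ and $\dot r=-c$.

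Restart with $T=T_1$ for as long as $r\ge\bar r$. For small $\delta$, every restart point has $K\le\min K+2\gamma$. So $\theta_k$ is within $\epsilon$ of $\arg\min K$ from time $t_0=2T_1$ until this phase ends. Each restart shifts $r$ by $O(\delta)$, so the phase ends at time $(1+O(\delta))t_\eta+O(1)$. This proves (b).

**Part 2(c).** At the end of that phase, $L_0\le\bar L:=\max(\bar K+c\bar r,\ \min_SL_0+2\gamma)$. By the compactness statement, flows from $\{L_0\le\bar L\}$ reach $\{L_0\le\min_SL_0+\gamma\}$ within some time $T_2$. Both $T_1$ and $T_2$ were chosen independently of $\delta$.

Restart with $T=T_2$. For small $\delta$, all later restart points have $L_0\le\min_SL_0+2\gamma$. The iterates therefore stay within $\epsilon$ of $\mathcal A$. Since $\sigma^2=\eta e^{2r}$, this proves (c).

**Part 2(a).** On a fixed time interval, the iterates in (b) remain in a compact set of $(\theta,s)$. With exact gradients they converge to gradient flow as $\eta\to0$. So gradient flow stays within $\epsilon$ of $\arg\min K$ after $t_0$, and has $\sigma\to0$.

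By the second bound of Lemma 2, its distance to a fixed compact subset of $\Gamma$ tends to zero along a sequence of times tending to infinity. We may therefore apply the same conclusion again from one of those times, with any smaller $\epsilon$. ∎

### A.6 Spectral Clipping

Let $\iota$ be the inclusion of $\mathbb R^d$ in $\mathbb R^D$. Then $R=\frac12\|(WV-\iota)\Sigma^{1/2}\|_F^2$. Its zeros have $W=\iota W_1$ and $V=W_1^{-1}$. At each of them the residual is a submersion, already as a function of $W$. So $\Gamma=\{R=0\}$ satisfies Definition 2.

The generated covariance is $Y=W_1W_1^\top$. Put $N=W_1e^{2U}W_1^\top$, and use $(W_1,N)$ as coordinates on $\Gamma$. Then
$$2K=\operatorname{tr}N-\log\det N+\log\det Y+\operatorname{tr}(Y^{-1}\Sigma).$$
This has compact sublevel sets, and its critical points are exactly those with $N=I$ and $Y=\Sigma$.

The sharpness is the squared norm of the adjoint of the residual's derivative:
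$$\lambda(Y)=\max_{\Xi\in\mathbb R^{D\times d},\ \|\Xi\|_F=1}\ \operatorname{tr}\big(\Xi\Sigma^{1/2}Y^{-1}\Sigma^{1/2}\Xi^\top\big)+\operatorname{tr}\big(\iota Y\iota^\top\Xi\Sigma\Xi^\top\big).\tag{13}$$
Taking $\Xi=e_1e_1^\top$ shows that $\lambda\ge2\varsigma_1$. For $Y=\operatorname{diag}(y)$, formula (13) gives $\lambda=\max_{i,j}\varsigma_j(1/y_j+y_i)$.

Any two positive definite matrices are joined by a curve $Y_t=Y_0^{1/2}e^{tE}Y_0^{1/2}$ with $E$ symmetric, and this curve lifts to $\Gamma$. Along it, each expression maximized in (13) is a nonnegative combination of exponentials in $t$. So $\log\lambda$ is convex. Also $\log\det Y_t$ is affine, and $\operatorname{tr}(Y_t^{-1}\Sigma)$ is strictly convex when $E\neq0$. Hence every critical point of $J$ has $N=I$ and the unique minimizing $Y$. This verifies the hypotheses of Theorem 2.

By convexity, $Y=\Sigma$ minimizes $J$ exactly when it minimizes $\lambda$. We have $\lambda(\Sigma)=1+\varsigma_1^2$ and $\min\lambda=\lambda(I)=2\varsigma_1$. These agree exactly when $\varsigma_1=1$.

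Now let $\varsigma_1>1$. Uniqueness and invariance under coordinate sign changes make the minimizer diagonal. On $[1,\varsigma_1]$, the left side of (4) decreases to zero and the right side increases from zero, so $\bar y$ is well defined. Put
$$\pi_j=\frac1{\bar y^2}\Big[\frac{\bar y^2+1}{c}\Big(\frac{\varsigma_j}{\bar y}-1\Big)_++\mathbf 1_{j=1}\Big].$$
By (4), $\pi$ is a probability vector, supported on $\{j:\varsigma_j>\bar y\}$. Therefore
$$\lambda\ge\varsigma_1\Big(1/y_1+\sum_i\pi_iy_i\Big).$$
At $y_j=\min(\varsigma_j,\bar y)$, both sides equal $\varsigma_1(\bar y+1/\bar y)$. Substituting this lower bound into $2J$ gives a convex function of $\log y$. Its $j$th derivative at that point is
$$-\Big(\frac{\varsigma_j}{\bar y}-1\Big)_++c\,\frac{\pi_j\bar y^2-\mathbf 1_{j=1}}{\bar y^2+1}=0 .$$
The point minimizes the lower bound and attains it, so it minimizes $J$. ∎
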